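\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\cov}{cov}
\newcommand{\ra}{\mathrm a}
\newcommand{\ab}{{a\wedge b}}

\title{A Short Proof of the Limit Theorem for\\ Large Scale Correlation Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation screening reports those variables that have a large sample correlation with some other variable. For a fixed number of samples and a growing number of weakly dependent variables, Hero and Rajaratnam found the asymptotic mean number of discoveries and a Poisson formula for the probability of any discovery. We give a self-contained proof of their theorem in about a page. It examines the pairs of variables one at a time, and its only estimate of joint behavior concerns two pairs. It needs neither the Chen--Stein theorem nor an inclusion--exclusion expansion, and it assumes bounded densities for only four variables at a time. The same argument covers cross-correlation and persistent-correlation screening. A separate refinement establishes the convergence rate announced with the original theorem, up to a term that cannot be removed.
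\end{abstract}

\section{Introduction}

Suppose that $p$ variables are observed $n$ times, with $n$ fixed and $p$ large. A variable is declared a discovery if its sample correlation with some other variable exceeds a threshold $\rho$ in magnitude. To set the threshold, one must know how many discoveries to expect and how likely it is that there are any.

Hero and Rajaratnam \cite{HR} answered these questions for three kinds of screening: within one treatment (auto-correlation), between two treatments (cross-correlation), and within both of two treatments (persistent correlation). Their main theorem \cite[Prop.~1]{HR} concerns the first kind, and the other two results are modeled on it. It evaluates the mean of the number $N$ of discoveries. It also asserts that, under weak dependence, $P(N>0)\to1-\exp(-\Lambda/2)$, where $\Lambda=\lim E[N]$. The proof bounds the probabilities of stars of every size in the sample correlation graph, sums a $p$-term inclusion--exclusion series, and then appeals to the Chen--Stein theorem of Arratia, Goldstein and Gordon \cite{AGG}.

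Our proof dispenses with all three steps. The mean follows from the inequality $0\le d-1\{d>0\}\le d(d-1)$ for vertex degrees. For the Poisson limit we go through the pairs in any order. Each pair multiplies the probability of having seen no edge by its own probability of not being an edge, up to one covariance. That covariance is small because the few variables on which the pair depends are unlikely to lie on an earlier edge. No approximation theorem is quoted, and no Stein equation is solved.

The hypotheses become weaker as well. The density bound in \cite{HR} involves all $p$ variables at once, and ours involves four. A few points in the printed statements of \cite{HR} must be read in the way that their proofs use them. We identify each point where it arises, and show by example that the literal version is false.

The Chen--Stein theorem is also the route taken for predictive screening in \cite{FRH}, and for independent uniform points on a sphere in \cite{CFJ}. The latter paper records the pairwise independence of angles that we use. Extensions to hubs and partial correlations appear in \cite{HR2,WRH,NRR}, and Poisson limits for short distances between independent points go back at least to \cite{SB}. The idea of treating rare events one at a time is not ours: it is found in Serfling \cite{Ser} and in Boppana and Spencer \cite{BS}. The closest result is the elementary bound of Isaev, Rodionov, Zhang and Zhukovskii \cite[Thm.~2.1]{IRZZ} on the probability that no event occurs. Our Lemma~\ref{lem} is a variant of that bound for generating functions. It sums the mixing errors where they take a maximum, which matters because \cite{HR} controls only an average. Our contribution is the reduction of the screening theorems to this device and a two-edge estimate, together with the proof of the finer rate.

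Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:screen} states the three limit theorems. Section~\ref{sec:rate} states the finer rate, and Section~\ref{sec:ex} contains the examples. The proofs are in the Supplemental Materials, where Sections~\ref{app:lem} and~\ref{app:auto} contain the whole proof of the main theorem.

\section{Preliminaries}\label{sec:prelim}

Fix $n>2$ and let $p\ge5$. The law of the $n\times p$ data matrix may change with $p$, and its rows may be dependent. Center each column, scale it to unit length, and express it in an orthonormal basis of the hyperplane orthogonal to $(1,\ldots,1)$. This gives the \emph{U-scores} $U_1,\ldots,U_p$ of \cite{HR}. They lie on the unit sphere $S_{n-2}\subset\mathbb R^{n-1}$, and the sample correlations are the inner products $U_i^TU_j$.

All densities are taken with respect to products of the uniform probability measure $\sigma$ on $S_{n-2}$. This absorbs the surface area factors of \cite{HR}. We write $f_i$, $f_{ij}$ and $f_{j|i}$ for the densities of $U_i$, of $(U_i,U_j)$, and of $U_j$ given $U_i$.

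\medskip\noindent{\bf Spherical cap probability.}
For $0<\rho<1$ the set $A(v)=\{u:|u^Tv|>\rho\}$ consists of two caps of radius $r=\sqrt{2(1-\rho)}$, centered at $v$ and $-v$. Its measure does not depend on $v$ and equals
\[
P_0=P_0(\rho,n)=\ra_n\int_\rho^1(1-x^2)^{(n-4)/2}\,dx,
\qquad \ra_n=\frac{2\Gamma((n-1)/2)}{\sqrt\pi\,\Gamma((n-2)/2)}.
\]
Inserting a factor $x\in[\rho,1]$ in the integrand shows that
\begin{equation}\label{eq:cap}
\rho P_0\le\frac{\ra_n}{n-2}(1-\rho^2)^{(n-2)/2}\le P_0 .
\end{equation}

\noindent{\bf Pairwise dependency measure.}
Put
\[
J_{ij}=\frac12\int\big[f_{ij}(v,v)+f_{ij}(v,-v)\big]\,d\sigma(v),\qquad
J_i=\frac1{p-1}\sum_{j\ne i}J_{ij},\qquad J=\frac1p\sum_iJ_i .
\]
By linearity, $J$ is the quantity $J(\overline{f_{U_\bullet,U_{\ast-\bullet}}})$ of \cite{HR}.

\medskip\noindent{\bf Density bounds.}
Let $M_p$ be the supremum of the joint densities of at most four distinct scores. Thus $0\le J_{ij}\le M_p$. The assumption in \cite{HR} is a bound on $\gamma_p$, the supremum of the conditional densities of any number of scores given one other score. Averaging over the conditioning score gives $M_p\le\gamma_p$.

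Let $\eta_p$ be the least constant such that, for all $i\ne j$,
\begin{equation}\label{eq:smooth}
|f_{j|i}(u|v)-f_{j|i}(w|v)|\le\eta_p\,r
\quad\text{whenever } w=\pm v \text{ and } \|u-w\|\le r .
\end{equation}
A uniform gradient bound on the two caps makes $\eta_p$ bounded. Inequality \eqref{eq:smooth} is the form in which the gradient hypothesis is used in the proof of \cite[Lemma~1]{HR}. The definition printed there evaluates the gradient only at $u=v$, which is not enough (Example~2).

\medskip\noindent{\bf Weak dependency coefficients.}
Let $1\le k\le p$, and attach to each $i$ a set $\mathcal N_k(i)$ of at most $k$ indices. In \cite{HR} these are nearest neighbors in the population correlation graph, but only their number matters here. For a pair $e=\{i,j\}$ set
\[
B_e=e\cup\mathcal N_k(i)\cup\mathcal N_k(j),\qquad
\Delta_e=\big\|(f_{ij|B_e^c}-f_{ij})/f_{ij}\big\|_\infty ,
\]
where $f_{ij|B_e^c}$ is the density of $(U_i,U_j)$ given the scores outside $B_e$. Note that $|B_e|\le4k$. The coefficient $\|\Delta_{p,k}\|_1$ of \cite{HR} is the average of $\Delta_e$ over the $\binom p2$ pairs.

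Call $e=\{i,j\}$ an \emph{edge} if $|U_i^TU_j|>\rho$. Let $\phi_e$ be the indicator of this event and let $\pi_e=E[\phi_e]$. Integrating the inequality $|f_{ij|B_e^c}-f_{ij}|\le\Delta_ef_{ij}$ over the event gives
\begin{equation}\label{eq:mix}
\big|E[\phi_e\mid U_l,\ l\notin B_e]-\pi_e\big|\le\pi_e\Delta_e .
\end{equation}

The constants in $O(\cdot)$ below do not depend on $p$, on $k$, or on the indices of the variables.

\section{Correlation screening}\label{sec:screen}

Superscripts $a$ and $b$ refer to two treatments of the same $p$ variables. The three screens are as follows.

\medskip\noindent{\bf Auto-correlation screening}: $N$ counts the indices $i$ that lie on an edge.

\smallskip\noindent{\bf Cross-correlation screening}: $N^{ab}$ counts the indices $i$ such that $|(U_i^a)^TU_j^b|>\rho$ for some $j\ne i$. Both treatments have $n$ samples.

\smallskip\noindent{\bf Persistent-correlation screening}: $N^{\ab}$ counts the indices $i$ that lie on an edge in each treatment. The sample sizes $n_a,n_b>2$ and the thresholds $\rho^a,\rho^b$ may differ.

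\subsection{Discoveries in auto-correlation screening}

The main theorem is the following.

\begin{proposition}\label{p1}
Assume that $M_p$ and $\eta_p$ are bounded, and that the thresholds $\rho_p\to1$ satisfy
\[
e_{n,p}:=p(p-1)(1-\rho_p^2)^{(n-2)/2}\to e_n<\infty .
\]
Put $\kappa_{n,p}=\ra_ne_{n,p}/(n-2)$. Then
\begin{align}
E[N]&=\kappa_{n,p}J+O(p^{-1})+O\big(\sqrt{1-\rho_p}\,\big),\label{eq:mean}\\
P(N>0)&=1-\exp(-E[N]/2)+O\big(k/p+\|\Delta_{p,k}\|_1\big).\label{eq:void}
\end{align}
In particular, suppose that $\|\Delta_{p,k}\|_1\to0$ for some $k=o(p)$, and that $E[N]$ has limiting value $\Lambda$. Then $P(N>0)\to1-\exp(-\Lambda/2)$. Moreover, the number of edges converges in distribution to a Poisson variable with mean $\Lambda/2$.
\end{proposition}

In \cite{HR} the mean is displayed with the limit $\kappa_n=\ra_ne_n/(n-2)$, although the error bound is derived there for a finite-$p$ constant. Passing to $\kappa_n$ adds $O(|e_{n,p}-e_n|)$ to \eqref{eq:mean}, and this term is unavoidable (Example~1). The proof of \eqref{eq:void} and of the Poisson limit does not use $\eta_p$.

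Replacing $\gamma_p$ by $M_p$ enlarges the scope of the theorem. For independent scores with a fixed smooth non-uniform density $f$, we have $M_p=\|f\|_\infty^4$, whereas $\gamma_p=\|f\|_\infty^{p-1}\to\infty$.

\subsection{Discoveries in cross-correlation screening}

Define $J_{ij}^{ab}$ from the density of $(U_i^a,U_j^b)$, and $\eta_p^{ab}$ from the density of $U_i^a$ given $U_j^b$, as in Section~\ref{sec:prelim}. For $e=(i,j)$, the set $B_e$ now indexes $U_i^a$, $U_j^b$ and at most $k$ further scores from each treatment. Let $J^{ab}$ and $\|\Delta^{ab}_{p,k}\|_1$ be the averages of $J^{ab}_{ij}$ and $\Delta_e$ over all $p^2$ ordered pairs. Let $M_p^{ab}$ be the supremum of the joint densities of at most two scores from each treatment.

\begin{proposition}\label{p2}
Assume that $M_p^{ab}$ and $\eta_p^{ab}$ are bounded, and that
$\kappa_p^{ab}=\ra_np^2(1-\rho_p^2)^{(n-2)/2}/(n-2)$ has a finite limit. Then
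\begin{align*}
E[N^{ab}]&=\kappa_p^{ab}J^{ab}+O(p^{-1})+O\big(\sqrt{1-\rho_p}\,\big),\\
P(N^{ab}>0)&=1-\exp(-E[N^{ab}])+O\big(k/p+\|\Delta^{ab}_{p,k}\|_1\big).
\end{align*}
\end{proposition}

The proof of \cite[Prop.~2]{HR} uses a bound $M^{ab}_{2|2}$ on the density of one cross pair given another, and $M_p^{ab}\le(M^{ab}_{2|2})^2$. The statement printed there bounds only the densities of $a$-scores given a single $b$-score, which does not suffice (Example~3).

\subsection{Discoveries in persistent-correlation screening}

\begin{proposition}\label{p3}
Let the treatments be independent, with $M_p$ and $\eta_p$ bounded in each. Assume that
\[
\kappa_p^t=\frac{\ra_{n_t}}{n_t-2}\,p^{1/2}(p-1)\big(1-(\rho_p^t)^2\big)^{(n_t-2)/2}
\]
has a finite limit for $t=a,b$. Then
\begin{align*}
E[N^{\ab}]&=\kappa_p^a\kappa_p^b\,\frac1p\sum_iJ_i^aJ_i^b
+O\Big(p^{-1/2}+\sqrt{1-\rho_p^a}+\sqrt{1-\rho_p^b}\,\Big),\\
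P(N^{\ab}>0)&=1-\exp(-E[N^{\ab}])
+O\big(p^{-1/2}+k/p+\|\Delta^a_{p,k}\|_1+\|\Delta^b_{p,k}\|_1\big).
\end{align*}
\end{proposition}

The error terms for the mean are those that arise in the proof of \cite[Prop.~3]{HR}. The error displayed in that statement omits $p^{-1/2}$ and fails even for independent uniform scores (Example~1).

When $k=o(p)$ and the dependency coefficients tend to zero, Props.~\ref{p2} and~\ref{p3} give the limit $1-\exp(-\Lambda)$ of \cite{HR}, where $\Lambda$ is the limiting mean.

\section{Rate of convergence with sparse dependency}\label{sec:rate}

A remark following \cite[Prop.~1]{HR} announces the rate $\max\{(k/p)^2,\|\Delta_{p,k}\|_1\}$. A version that includes a term $p^{-1}$ appears in \cite[Prop.~1]{HR2}. For each pair $e$, the argument in \cite{HR} sets aside $O(k^2)$ pairs with both ends in $B_e$. It treats the remaining indicators as functions of the scores outside $B_e$. This overlooks the pairs with exactly one end in $B_e$, which are the source of the term $k/p$ in \eqref{eq:void}. The quadratic rate is nevertheless correct under the density bound of \cite{HR}.

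\begin{proposition}\label{p4}
Let the thresholds be as in Prop.~\ref{p1}, and assume that $\gamma_p$ is bounded. Then
\[
P(N>0)=1-\exp(-E[N]/2)+O\big(p^{-1}+(k/p)^2+\|\Delta_{p,k}\|_1\big).
\]
\end{proposition}

The term $p^{-1}$ cannot be dropped (Example~1). Props.~\ref{p1}--\ref{p3} do not rely on this refinement.

\section{Examples}\label{sec:ex}

These examples account for every adjustment made to the statements of \cite{HR}. We specify the scores directly, since every law on $(S_{n-2})^p$ arises from some data matrix. The limits of the constants $\kappa$ are taken to be positive.

\medskip\noindent{\bf Example 1: error terms.}
Let the scores be independent and uniform, so that $J=1$ and $\|\Delta_{p,1}\|_1=0$. If $e_{n,p}=e_n+1/\log p$, then \eqref{eq:mean} shows that $E[N]-\kappa_n$ has exact order $1/\log p$.

Now let $n=3$. Identifying antipodes turns the scores into uniform points on a circle of length one, joined when their distance is less than $P_0/2$. Their spacings are uniform on a simplex. Hence, with $\lambda=\binom p2P_0$,
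\[
P(N=0)=(1-pP_0/2)^{p-1}=\exp\big(-\lambda-\lambda^2/(2p)+O(p^{-2})\big).
\]
Since $E[N]/2\le\lambda$, the error in Prop.~\ref{p4} is at least of order $p^{-1}$.

For two such treatments with a common threshold as in Prop.~\ref{p3},
\[
E[N^{\ab}]=p\big(1-(1-P_0)^{p-1}\big)^2=\kappa_p^a\kappa_p^b\big(1-pP_0+O(p^{-1})\big),
\]
and $pP_0$ has exact order $p^{-1/2}$.

\medskip\noindent{\bf Example 2: the gradient condition.}
Choose $\rho'$ with $P_0(\rho',n)=p^{-3}$. Let $\psi:[-1,1]\to[0,1]$ be smooth, equal to one on $[-\rho',\rho']$, and zero near $\pm1$. Give the scores the density $c\prod_{i<j}\psi(u_i^Tu_j)$. By a union bound, $c=1+O(p^{-1})$, and the law is within $O(p^{-1})$ of $\sigma^p$ in total variation. The marginals are uniform by rotation invariance, so $\gamma_p\le c$.

Every pair density vanishes near $u=\pm v$. Thus its gradient there is zero, and $J=0$. Yet $E[N]\ge P(N>0)\to1-\exp(-\kappa_n/2)>0$, by Prop.~\ref{p1} applied to $\sigma^p$.

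\medskip\noindent{\bf Example 3: the cross-treatment bound.}
Let the $a$-scores be independent, uniform, and independent of the $b$-scores. Draw the $b$-scores uniformly from one cap of radius $r$ whose center is uniform. The density of any set of $a$-scores given a $b$-score is identically one, and $J^{ab}=1$. But a discovery requires $U_i^a$ to be within $2r$ of the center or its antipode. Therefore $E[N^{ab}]=O(pP_0)\to0$.

\section{Conclusions}

The limit theorems of correlation screening follow from a bound on the probability of two edges and a one-step recursion. The argument shows that they require density bounds on only four scores at a time. We use a bound on the full joint density only to improve the rate from $k/p$ to $p^{-1}+(k/p)^2$.

\appendix
\section*{Supplemental Materials}
\section{Proofs of Propositions}

\subsection{Fundamental lemma}\label{app:lem}

\begin{lemma}\label{lem}
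Let $\phi_1,\ldots,\phi_L$ be indicator variables with means $\pi_1,\ldots,\pi_L$ and sum $W$. For $s\in[0,1]$ put $V_\alpha=\prod_{\beta<\alpha}(1-s\phi_\beta)$. Then, with $0^0=1$,
\begin{equation}\label{eq:tele}
\big|E[(1-s)^W]-\exp(-sE[W])\big|\le\sum_\alpha\big(\pi_\alpha^2+|\cov(\phi_\alpha,V_\alpha)|\big).
\end{equation}
If $Y_\alpha$ is obtained from $V_\alpha$ by deleting the factors with index in a set $D_\alpha$, then
\begin{equation}\label{eq:del}
|\cov(\phi_\alpha,V_\alpha)|\le|\cov(\phi_\alpha,Y_\alpha)|
+\sum_{\beta\in D_\alpha}E[(\phi_\alpha+\pi_\alpha)\phi_\beta].
\end{equation}
\end{lemma}

\begin{proof}
The numbers $q_\alpha=E[V_\alpha]$ run from $q_1=1$ to $q_{L+1}=E[(1-s)^W]$, and
\[
q_{\alpha+1}=(1-s\pi_\alpha)q_\alpha-s\cov(\phi_\alpha,V_\alpha).
\]
So $q_{\alpha+1}$ differs from $\exp(-s\pi_\alpha)q_\alpha$ by at most $\pi_\alpha^2+|\cov(\phi_\alpha,V_\alpha)|$. Since $\exp(-s\pi_\alpha)\le1$, these errors at worst add, which gives \eqref{eq:tele}. For \eqref{eq:del}, use $0\le Y_\alpha-V_\alpha\le\sum_{\beta\in D_\alpha}\phi_\beta$ and $|\phi_\alpha-\pi_\alpha|\le\phi_\alpha+\pi_\alpha$.
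\end{proof}

\subsection{Proof of Prop.~\ref{p1}}\label{app:auto}

By \eqref{eq:cap}, $p(p-1)P_0=\kappa_{n,p}+O(1-\rho_p)$. In particular $P_0=O(p^{-2})$.

For independent uniform scores, two distinct pairs $e,g$ are both edges with probability $P_0^2$: integrate first over an endpoint of $g$ that is not in $e$. At most four scores are involved, so in general
\begin{equation}\label{eq:two}
\pi_e\le M_pP_0,\qquad E[\phi_e\phi_g]\le M_pP_0^2\quad(e\ne g).
\end{equation}

\noindent{\it The mean.}
We have $\pi_{\{i,j\}}=\int f_i(v)\int_{A(v)}f_{j|i}(u|v)\,d\sigma(u)\,d\sigma(v)$. On each of the two caps, which have measure $P_0/2$, replace $u$ by the center. By \eqref{eq:smooth},
\begin{equation}\label{eq:one}
|\pi_{\{i,j\}}-P_0J_{ij}|\le\eta_p\,rP_0 .
\end{equation}
Let $d_i$ be the number of edges containing $i$. Since $0\le d_i-1\{d_i>0\}\le d_i(d_i-1)$, the bound \eqref{eq:two} gives
\begin{equation}\label{eq:deg}
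0\le E[d_i]-P(d_i>0)\le M_p(p-1)^2P_0^2 .
\end{equation}
Let $W$ be the number of edges. Summing \eqref{eq:deg} over $i$ gives $E[N]=2E[W]+O(p^{-1})$. Summing \eqref{eq:one} gives $2E[W]=p(p-1)P_0\,(J+O(r))$. This proves \eqref{eq:mean}.

\medskip\noindent{\it The Poisson limit.}
Apply Lemma~\ref{lem} to the indicators $\phi_e$, in any order. Let $D_e$ consist of the pairs other than $e$ that meet $B_e$, so that $|D_e|\le4kp$. Then $Y_e$ is a $[0,1]$-valued function of the scores outside $B_e$, and \eqref{eq:mix} gives $|\cov(\phi_e,Y_e)|\le\pi_e\Delta_e$. By \eqref{eq:del} and \eqref{eq:two},
\begin{equation}\label{eq:cov}
|\cov(\phi_e,V_e)|=O\big(P_0\Delta_e+kpP_0^2\big).
\end{equation}
Summing over the $\binom p2$ pairs in \eqref{eq:tele}, we obtain
\[
E[(1-s)^W]=\exp(-sE[W])+O\big(\|\Delta_{p,k}\|_1+k/p\big),\qquad0\le s\le1 .
\]
At $s=1$ the left side is $P(W=0)=P(N=0)$, which proves \eqref{eq:void}. Under the limiting assumptions the right side tends to $\exp(-s\Lambda/2)$ for every $s$. So the generating function of $W$, and hence its law, converges to that of a Poisson variable with mean $\Lambda/2$. \qed

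\subsection{Proof of Prop.~\ref{p2}}

Use the bipartite graph whose possible edges join $U_i^a$ to $U_j^b$ for $i\ne j$. Again $P_0=O(p^{-2})$. Two possible edges involve at most two scores from each treatment, so \eqref{eq:two} and \eqref{eq:one} hold with $M_p^{ab}$, $\eta_p^{ab}$ and $J_{ij}^{ab}$. So does \eqref{eq:deg}, with $d_i$ the degree of $U_i^a$.

Now $\sum_id_i=W$, and therefore
\[
E[N^{ab}]=E[W]+O(p^{-1})=p^2P_0J^{ab}+O(r+p^{-1}).
\]
The error absorbs the $p$ bounded terms $J^{ab}_{ii}$. With \eqref{eq:cap}, this gives the mean.

At most $4kp$ possible edges meet $B_e$, so \eqref{eq:cov} holds as before. Then \eqref{eq:tele} with $s=1$ gives the second assertion. \qed

\subsection{Proof of Prop.~\ref{p3}}

The cap probabilities $P_a,P_b$ of the two treatments are now $O(p^{-3/2})$. Let $r_a,r_b$ be the cap radii. By \eqref{eq:one} and \eqref{eq:deg},
\[
P(d_i^t>0)=(p-1)P_t\big(J_i^t+O(r_t+p^{-1/2})\big),\qquad t=a,b.
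\]
Substituting in $E[N^{\ab}]=\sum_iP(d_i^a>0)P(d_i^b>0)$ and using \eqref{eq:cap} gives the mean.

Apply Lemma~\ref{lem} with $s=1$ to the indicators $\phi_\alpha=\phi_e^a\phi_g^b$, where $\alpha=(e,g)$ and the pairs $e,g$ intersect. There are at most $p^3$ indices, and $\pi_\alpha=O(p^{-3})$. The sum $W$ vanishes exactly when $N^{\ab}$ does. Also $W=\sum_id_i^ad_i^b-\sum_e\phi_e^a\phi_e^b$, so \eqref{eq:two} and \eqref{eq:deg} give $E[W]=E[N^{\ab}]+O(p^{-1/2})$.

Let $D_\alpha$ consist of the indices $\beta=(e',g')\ne\alpha$ such that $e'$ meets $B_e^a$ or $g'$ meets $B_g^b$. There are $O(kp^2)$ of them. At most $4p$ have $e'=e$ or $g'=g$, and for these \eqref{eq:two} gives $E[\phi_\alpha\phi_\beta]=O(p^{-9/2})$. For the others it gives $O(p^{-6})$. Hence
\[
\sum_\alpha\sum_{\beta\in D_\alpha}E[(\phi_\alpha+\pi_\alpha)\phi_\beta]=O(p^{-1/2}+k/p).
\]

The variable $Y_\alpha$ depends only on the $a$-scores outside $B_e^a$ and the $b$-scores outside $B_g^b$. By independence, \eqref{eq:mix} remains true if we also condition on the whole of the other treatment. Writing
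$\phi_\alpha-\pi_\alpha=(\phi_e^a-\pi_e^a)\phi_g^b+\pi_e^a(\phi_g^b-\pi_g^b)$,
we obtain
\[
|\cov(\phi_\alpha,Y_\alpha)|\le\pi_\alpha(\Delta_e^a+\Delta_g^b).
\]
Each pair intersects at most $2p$ pairs, so these terms sum to $O(\|\Delta^a_{p,k}\|_1+\|\Delta^b_{p,k}\|_1)$. The result follows from \eqref{eq:tele} and \eqref{eq:del}. \qed

\subsection{Proof of Prop.~\ref{p4}}

Put $\varepsilon=p^{-1}+(k/p)^2+\|\Delta_{p,k}\|_1$ and take $s=1$ in Section~\ref{app:auto}. It suffices to order the pairs so that $\sum_e|\cov(\phi_e,V_e)|=O(\varepsilon)$. We do this by keeping the first order term that \eqref{eq:del} discards.

\medskip\noindent{\it Single scores are nearly uniform.}
For each index $m$, choose a pair containing $m$ whose dependency coefficient is least. Denote its set and its coefficient by $B_m$ and $\Delta_m$. Then $\sum_m\Delta_m\le p\|\Delta_{p,k}\|_1$. The density of $U_m$ given the scores outside $B_m$ differs from one by at most
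\[
w_m=\Delta_mf_m+|f_m-1| .
\]
The joint density $F$ of all the scores is at most $\gamma_p^2$. The functions $f_m(u_m)-1$ are orthogonal in $L^2(\sigma^p)$, and $\langle F,f_m-1\rangle=\|f_m-1\|_2^2$. Bessel's inequality gives $\sum_m\|f_m-1\|_2^2\le\|F\|_2^2\le\gamma_p^2$. By Cauchy--Schwarz, the numbers $\delta_m=\int w_m\,d\sigma$ therefore satisfy
\begin{equation}\label{eq:bessel}
\sum_m\delta_m\le p\|\Delta_{p,k}\|_1+\gamma_p\sqrt p .
\end{equation}

\noindent{\it The order.}
Call $\{l,m\}$ \emph{linked} if $l\in B_m$ or $m\in B_l$, and place the linked pairs last. There are at most $4kp$ of them, so by \eqref{eq:cov} they contribute $O(\varepsilon)$.

From now on $e$ is unlinked, and ``earlier'' means earlier than $e$. Let $G_e$ be the set of earlier pairs that meet $B_e$. Write each $g\in G_e$, in one fixed way, as $\{l,m\}$ with $l\in B_e$. Since $g$ is unlinked, $l\notin B_m$.

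\medskip\noindent{\it The expansion.}
Recall that $Y_e$ is the indicator that no earlier pair disjoint from $B_e$ is an edge. Define $Y_{eg}\ge Y_e$ in the same way, with $B_e\cup B_m$ in place of $B_e$. We claim that
\begin{equation}\label{eq:exp}
V_e=Y_e-\sum_{g\in G_e}\phi_gY_{eg}+R_e,\qquad
0\le R_e\le\sum_{g\in G_e}\sum_h\phi_g\phi_h ,
\end{equation}
where $h\ne g$ runs over the earlier pairs that meet $B_e\cup B_m$. To check this, let $z$ be the number of edges in $G_e$. If $z=0$, then $R_e=0$. If $z\ge2$, then $0\le R_e\le z\le z(z-1)$, and the double sum is at least $z(z-1)$. If $g$ is the only edge in $G_e$, then $R_e=Y_{eg}-Y_e$. This vanishes unless some earlier edge avoids $B_e$ and meets $B_m$.

The terms $|\cov(\phi_e,Y_e)|$ sum to $O(\|\Delta_{p,k}\|_1)$ by \eqref{eq:mix}. There are $O(k^2p^4)$ triples $(e,g,h)$, of which $O(p^3)$ are triangles. A triangle is present with probability $O(P_0^2)$. Any other triple is a forest. Bounding $F$ by $\gamma_p^2$ and integrating out leaves shows that it is present with probability $O(P_0^3)$. Thus
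\[
\sum_e|\cov(\phi_e,R_e)|\le\sum_eE[(\phi_e+\pi_e)R_e]
=O(k^2p^4P_0^3+p^3P_0^2)=O(\varepsilon).
\]

\noindent{\it The first order terms.}
It remains to sum $|\cov(\phi_e,\phi_gY_{eg})|$. There are $O(k^2p^2)$ terms in which $e$ meets $B_m$: choose $m$, then $e$, then $l$. Each is $O(P_0^2)$ by \eqref{eq:two}, so together they are $O(\varepsilon)$.

In every other term, $\phi_e$, $Y_{eg}$ and $U_l$ are determined by the scores outside $B_m$. Given these scores, the mean of $\phi_g$ differs from $P_0$ by at most $H(U_l)$, where $H(v)=\int_{A(v)}w_m\,d\sigma$. By Fubini's theorem, $\int H\,d\sigma=P_0\delta_m$. Under $\sigma^p$ the indicator $\phi_e$ is independent of $U_l$, even when $l\in e$. Using $F\le\gamma_p^2$ and \eqref{eq:mix}, we obtain
\[
|\cov(\phi_e,\phi_gY_{eg})|\le P_0|\cov(\phi_e,Y_{eg})|+E[(\phi_e+\pi_e)H(U_l)]
=O\big(P_0^2(\Delta_e+\delta_m)\big).
\]
By \eqref{eq:bessel}, the sum over $e$, $l\in B_e$ and $m$ is $O\big((k/p)(\|\Delta_{p,k}\|_1+p^{-1/2})\big)$. This is $O(\varepsilon)$, because $2(k/p)p^{-1/2}\le(k/p)^2+p^{-1}$. \qed

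\end{document}
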